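# Optimal Cloning is Exactly Solvable for Stabilizer States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best approximate cloner for arbitrary pure states has been known since 1998. For $n$-qubit stabilizer states, Bansal, Caro and Mahajan showed that adding one copy to fewer than $\lfloor n/3\rfloor$ copies costs trace-distance error $0.28-o(1)$. The optimal cloning channel for this class has remained unknown.

We construct a fidelity-optimal cloner from $t$ to $t+m$ copies and compute its fidelity exactly, for all $n,t,m\geq1$. The answer follows a pattern of period eight in $m$. For example, eight additional copies can be made with the same fidelity as five. As a consequence, the optimal trace-distance error for one additional copy is $1-\Theta(2^{t-n})$ for $t\leq n$ and $\Theta(2^{n-t})$ for $t\geq n$. Thus $n+\log_2\frac{1-\epsilon}{\epsilon}+O(1)$ copies are necessary and sufficient for error $\epsilon$, uniformly over $0<\epsilon\leq1-2^{-n}$. The proof turns the optimization over channels into the choice of a starting point for a monotone Markov chain.

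## 1 Introduction

Non-orthogonal states cannot be copied perfectly [WZ82, Die82]. Werner [Wer98] determined how well they can be copied approximately when nothing is promised about the pure input state. Bansal, Caro and Mahajan [BCM26] considered the promise that the input is an $n$-qubit stabilizer state. Their main theorem says that cloning from $t<\lfloor n/3\rfloor$ to $t+1$ copies has trace-distance error at least $0.28-O(2^{-n/3})$. Its proof bounds the error from below by $P_{t+1}-P_t$, where $P_t$ is the optimal probability of identifying a state of a suitable ensemble from $t$ copies.

The learning problem has since been solved. Chang, Caro, Larocca and West [CCLW26] showed that failure probability $\delta<1/8$ takes $n+\log_2(1/\delta)+O(1)$ copies. Hayashi and Lu [HL26] computed $P_t$ exactly for the uniform stabilizer ensemble. Inserting their result into the argument of [BCM26] gives cloning sample complexity $n+\log_2(1/\epsilon)+O(1)$ for small fixed $\epsilon$ and large $n$. However, $P_n\to0.176\ldots$ for this ensemble, so the differences $P_{t+1}-P_t$ stay bounded away from one. This leaves a first question:

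> *Does the error in producing one additional copy tend to one below $n$ copies, and at what rate?*

Herasymenko, Lin, Verduyn Lunel and Grinko [HLVG26] found fidelity-optimal cloners for several structured families, including fermionic Gaussian states and qudit phase states. Their general method, like Werner's, needs the span of the $t$-copy states to be an irreducible representation. They observe that this fails for stabilizer states and leave the following problem open:

> *What is the optimal cloning channel for stabilizer states?*

We answer the second question for global fidelity, for every number of qubits and copies. The answer to the first follows from it.

### 1.1 Framework

Let $\mathrm{Stab}_n$ be the set of pure $n$-qubit stabilizer states, and write $\psi_S=|S\rangle\langle S|$. Throughout, $n,t,m\geq1$.

**Definition 1 (Optimal cloning fidelity and error).** With $\Lambda$ ranging over all channels from $t$ to $t+m$ registers of $n$ qubits, set

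$$
\begin{aligned}
F_n^\star(t,t+m)&=\max_\Lambda\min_{S\in\mathrm{Stab}_n}\operatorname{tr}\big(\psi_S^{\otimes(t+m)}\Lambda(\psi_S^{\otimes t})\big),\\
\epsilon_n^\star(t,t+m)&=\min_\Lambda\max_{S\in\mathrm{Stab}_n}\tfrac12\big\|\psi_S^{\otimes(t+m)}-\Lambda(\psi_S^{\otimes t})\big\|_1.
\end{aligned}
$$

The first quantity is Werner's figure of merit, and the second is the one bounded in [BCM26]. By Clifford twirling, neither changes if the worst case is replaced by the uniform average. Since the target is pure, the Fuchs–van de Graaf inequalities give

$$
1-F_n^\star\leq\epsilon_n^\star\leq\sqrt{1-F_n^\star}.\tag{1}
$$

### 1.2 Overview of the Main Results

**The optimal cloner.** Define

$$
j(m)=4\lfloor m/8\rfloor+j_{m\bmod8},\qquad(j_0,\ldots,j_7)=(0,1,2,3,3,4,4,4).
$$

**Theorem 1 (Optimal Stabilizer Cloning – Informal).** *Let $\Gamma_j$ be the matrix indexed by $\mathrm{Stab}_n$ with entries $\langle S|T\rangle^t|\langle S|T\rangle|^{2j}$. Then*

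$$
F_n^\star(t,t+m)=\left(\frac{\operatorname{tr}\big(\Gamma_0^{1/2}\Gamma_{j(m)}^{1/2}\big)}{|\mathrm{Stab}_n|}\right)^2.
$$

*The trace is a sum of at most $2n+1$ explicit terms, and an explicit channel attains this fidelity.*

In particular, for all $n$ and $t$,

$$
F_n^\star(t,t+3)=F_n^\star(t,t+4),\qquad F_n^\star(t,t+5)=\cdots=F_n^\star(t,t+8).
$$

**Sharp cloning bounds.** The formula determines the order of both $\epsilon_n^\star(t,t+1)$ and its distance from one.

**Theorem 2 (Sharp Cloning Bounds – Informal).** *The following hold with absolute implied constants.*

1. ***One additional copy:*** *The error $\epsilon=\epsilon_n^\star(t,t+1)$ satisfies $\epsilon/(1-\epsilon)=\Theta(2^{n-t})$ and $\epsilon\geq1-\frac{135}{128}2^{t-n}$.*
2. ***Many additional copies:*** *For $t\leq n$, both $F_n^\star(t,t+m)$ and $1-\epsilon_n^\star(t,t+m)$ are*
$$
\Theta\Big(\prod_{i=1}^{j(m)}\min\{1,2^{t+i-n-2}\}\Big).
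$$

In the range $t<\lfloor n/3\rfloor$ of [BCM26], the lower bound thus rises from $0.28-o(1)$ to $1-O(2^{-2n/3})$.

| Problem | Earlier work | This work |
|---|---|---|
| Optimal channel and fidelity | Open [HLVG26] | Exact for all $n,t,m$ |
| Error for one more copy, $t\leq n$ | $\Omega(1)$, from [BCM26] and [HL26] | $1-\Theta(2^{t-n})$ |
| Copies needed for error $\epsilon$ | $n+\log_2\frac1\epsilon+O(1)$ for small fixed $\epsilon$, from [BCM26] and [HL26] | $n+\log_2\frac{1-\epsilon}{\epsilon}+O(1)$ for all $0<\epsilon\leq1-2^{-n}$ |

*Table 1: Comparison with earlier results on stabilizer cloning.*

At every fixed error in $(0,1)$, cloning and learning therefore need the same number of copies up to an additive constant. Their success probabilities below the threshold are very different. With $n-d$ copies, one more copy can be made with fidelity $\Theta(2^{-d})$, whereas identification succeeds with probability $2^{-d^2/2-O(d)}$ [HL26].

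### 1.3 Techniques

**Gram matrices.** A dilation of a cloner tries to map $|S\rangle^{\otimes t}$ to $|S\rangle^{\otimes(t+m)}|\xi_S\rangle$, with environment states $\xi_S$ of its choice. As is standard for pure-state transformations [CJW04], we compare the Gram matrices of the two families. The difficulty is the optimization over the $\xi_S$.

The spectrum of the input Gram matrix, including its exceptional sectors for $4\mid t$, was found in [HL26] using Clifford duality. We need common eigenspaces for a one-parameter family containing that matrix. We obtain them from a three-term recurrence, following the classical treatment of dual polar graphs by $q$-Krawtchouk polynomials [Sta80, BCN89]. The period eight that appears is familiar from Clifford invariants and tensor powers [NRS01, MG22].

**A monotone Markov chain.** We arrange the eigenspaces on a line, so that each family of unit vectors defines a probability distribution on this line. Our main observation is that tensoring the family with $|S\rangle$ performs one step of a Markov chain whose paths cannot cross. Such a chain is stochastically monotone in the sense of [Dal68]. The environment only chooses the initial distribution, and we show that the lowest point is the best choice.

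### 1.4 Directions for Future Work

**Exact trace distance.** Our solution is exact for fidelity. For trace distance, the bounds in Theorem 2 are tight up to constant factors, and the exact optimum remains open.

**Efficient implementation.** We do not bound the circuit complexity of the optimal cloner. It would be interesting to know whether it has polynomial-size circuits.

**Qudits.** The geometry used in Section 3 has an analogue in every prime dimension, which suggests trying the same approach there.

## 2 Notation and Preliminaries

We write $X=\mathrm{Stab}_n$ and use $\circ$ for the entrywise product of matrices. Inverses of positive semidefinite matrices are taken on their supports.

### 2.1 Stabilizer States

Let $W_v$, $v\in\mathbb F_2^{2n}$, be the Hermitian Pauli strings. The labels of those that stabilize $S$ up to sign form a Lagrangian subspace $L_S$, and $\langle S|W_v|S\rangle=0$ for $v\notin L_S$. Put

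$$
k(S,T)=n-\dim(L_S\cap L_T).
$$

We write $S\sim T$ if $\langle S|T\rangle\neq0$. This happens exactly when the signs of $S$ and $T$ agree on $L_S\cap L_T$, and then $|\langle S|T\rangle|^2=2^{-k(S,T)}$. The projection of a stabilizer state onto a stabilizer code is a multiple of a stabilizer state. See [AG04] for these facts.

Choose each vector $|S\rangle$ with coordinates in $\mathbb Z[\mathrm i,\frac12]$, as in [KS24]. This is possible because the phase gate, CNOT and $e^{-\mathrm i\pi/4}$ times the Hadamard gate have entries in this ring. By unique factorization of Gaussian integers, an element of the ring with squared modulus $2^{-k}$ is a power of $\mathrm i$ times $(1+\mathrm i)^{-k}$. Hence, for $S\sim T$,

$$
u(S,T):=\frac{\langle S|T\rangle}{|\langle S|T\rangle|}\quad\text{satisfies}\quad u(S,T)^4=(-1)^{k(S,T)}.\tag{2}
$$

**Definition 2 (Radial matrices).** For $s\in\mathbb Z$ and $f:\{0,\ldots,n\}\to\mathbb C$, let

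$$
M_s[f](S,T)=\begin{cases}u(S,T)^sf(k(S,T))&\text{if }S\sim T,\\0&\text{otherwise.}\end{cases}
$$

We call these matrices *$s$-radial*, and we call $s$ the *twist*. Set $K_s(z)=M_s[k\mapsto z^k]$ and $A_s=M_s[\delta_1]$, where $\delta_k$ is the indicator function of $k$.

The Gram matrix of the vectors $|S\rangle^{\otimes t}$ is $K_t(2^{-t/2})$. We write $G=K_1(2^{-1/2})$ for the single-copy Gram matrix.

**Fact 1 ([BCN89, Section 9.4]).** Give the Lagrangians of $\mathbb F_2^{2\nu}$ the distance $\nu-\dim(L\cap L')$, and let $L,L'$ have distance $k$. Among the Lagrangians at distance one from $L$, the numbers at distance $k-1$, $k$ and $k+1$ from $L'$ are $2^k-1$, $2^k-1$ and $2(2^\nu-2^k)$.

### 2.2 Sectors, Levels and Weights

Let $\sigma(s)=2,1,2,3,4,3,2,1$ for $s\equiv0,1,\ldots,7\pmod8$. For a given twist $s$, put

$$
\alpha=2^{\sigma(s+4)/2},\qquad\beta=2^{\sigma(s)/2},\qquad c=\beta/\alpha.
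$$

Then $\alpha-\beta=2\cos(\pi s/4)$. Moreover, $\alpha\beta=4$ if $4\nmid s$, and $\alpha\beta=8$ if $4\mid s$. For integers $a,b\geq0$, define

$$
g_{a,b}(z)=\prod_{i=0}^{a-1}(1-2^i\beta z)\prod_{i=0}^{b-1}(1+2^i\alpha z),\qquad
w_{a,b}=\binom{a+b}{a}_{\!2}\frac{c^b\,2^{-b(b-1)/2}(1+2^{a-b}c)}{\prod_{i=-b}^{a}(1+2^ic)},
$$

where $\binom{\cdot}{\cdot}_2$ is the Gaussian binomial coefficient. Telescoping gives

$$
(1-\beta z)(1+\alpha z)\,g_{a,b}(2z)=(1-2^a\beta z)(1+2^b\alpha z)\,g_{a,b}(z).\tag{3}
$$

The *sectors* of twist $s$ are the following pairs $(a,b)$. Each has a *level* and a *weight*.

| Type | Sectors | Level $r$ | Weight $\pi_r^s$ |
|---|---|---|---|
| Ordinary, $4\nmid s$ | $a+b=n$ | $\sigma(s)+2a$ | $w_{a,b}$ |
| Ordinary, $4\mid s$ | $a+b=n-1$ | $\sigma(s)+2a$ | $(1-2^{-n})w_{a,b}$ |
| Exceptional, $4\mid s$ | $a+b=n$ | $\sigma(s)+2a-1$ | $2^{-n}w_{a,b}$ |

Different sectors have different levels, and the lowest level belongs to $(0,n)$. Let $R_s$ be the set of levels, and write $g_r^s$ for the polynomial of level $r$. With $I_s=\{\sigma(s),\sigma(s)+2,\ldots\}$ and $\bar r=2n+4-r$, all three rows satisfy

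$$
g_r^s(z)=\prod_{l\in I_s,\ l<r}(1-2^{l/2}z)\prod_{l\in I_{s+4},\ l<\bar r}(1+2^{l/2}z).\tag{4}
$$

Indeed, $\bar r$ equals $\sigma(s+4)+2b$ for ordinary sectors and is one less for exceptional sectors. We can read off two sign rules:

$$
\begin{aligned}
&\text{for }l\in I_s:&&g_r^s(2^{-l/2})\text{ is positive if }r\leq l,\text{ and zero otherwise};\\
&\text{for }l\in I_{s+4}:&&g_r^s(-2^{-l/2})\text{ is positive if }\bar r\leq l,\text{ and zero otherwise}.
\end{aligned}\tag{5}
$$

Note that $t\in I_t$ for all $t\geq1$. Also, $I_s+1\subseteq I_{s\pm1}$, because consecutive values of $\sigma$ differ by one.

## 3 Stabilizer Gram Matrices

### 3.1 Simultaneous Diagonalization

**Proposition 1.** *For each $s\in\mathbb Z$, there are mutually orthogonal projectors $E_r^s$, $r\in R_s$, that sum to the identity on $\mathbb C^X$ and have the following properties.*

1. *$K_s(z)=\sum_rg_r^s(z)E_r^s$ for all $z$. Consequently, every $s$-radial matrix is a linear combination of the $E_r^s$.*
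2. *On pairs $S\sim T$, the matrix $E_r^s$ agrees with an $s$-radial matrix. Its diagonal entries equal $\pi_r^s$.*
3. *For $r=\min R_s$, the matrix $\Phi_s=E_r^s/\pi_r^s$ is $K_s(1/\beta)$ if $4\nmid s$. It is the all-ones matrix if $8\mid s$, and it has entries $(-1/2)^{k(S,T)}$ if $s\equiv4\pmod8$.*

We use two lemmas. The first reduces multiplication by $A_s$ to a single-qubit calculation. Terms with coefficient zero are omitted in both.

**Lemma 1.** *If $S\sim T$ and $k=k(S,T)$, then*

$$
(A_sM_s[f])(S,T)=u(S,T)^s\Big[(2^k-1)\big(f(k-1)+2\cos(\tfrac{\pi s}4)f(k)\big)+4(2^n-2^k)f(k+1)\Big].
$$

*If $S\not\sim T$ and $4\nmid s$, this entry is zero.*

*Proof.* Call $R$ a neighbour of $S$ if $|\langle S|R\rangle|^2=1/2$. The entry is the sum of $u(S,R)^sM_s[f](R,T)$ over the neighbours $R$.

Each hyperplane $H\subset L_S$, with the signs of $S$, defines a two-dimensional stabilizer code. Its stabilizer states are the six encoded Pauli eigenstates, four of which are neighbours of $S$. Each neighbour $R$ occurs for exactly one hyperplane, namely $H=L_S\cap L_R$.

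Fix $H$, with code projector $\Pi$. If $\Pi|T\rangle=0$, then $H$ contributes nothing. Otherwise $\Pi|T\rangle$ is proportional to a stabilizer state $|T'\rangle$, and

$$
\langle R|T\rangle=\langle R|T'\rangle\langle T'|T\rangle\quad\text{for all }R\text{ in the code}.\tag{6}
$$

Suppose that $S\sim T$. Expanding $\Pi$ in Pauli strings gives $|\langle T'|T\rangle|^2=\langle T|\Pi|T\rangle=2^{1-n}|H\cap L_T|$. There are two cases.

- For the $2^n-2^k$ hyperplanes not containing $L_S\cap L_T$, this equals $2^{-k}$. Then (6) forces $T'=S$, and each of the four neighbours contributes $u(S,T)^sf(k+1)$.
- For the other $2^k-1$ hyperplanes, it equals $2^{1-k}$, so $T'$ is a neighbour of $S$. Identify $S,T'$ with $|0\rangle,|+\rangle$ up to phases. The neighbour $|+\rangle$ contributes $u(S,T)^sf(k-1)$, and $|-\rangle$ contributes zero. The two $Y$-eigenstates satisfy $u(S,R)u(R,T')=e^{\pm\mathrm i\pi/4}u(S,T')$. Together they contribute $2\cos(\pi s/4)\,u(S,T)^sf(k)$.

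Now suppose that $S\not\sim T$. By (6), $T'$ is orthogonal to $S$, and the four neighbours have the same value of $k(R,T)$. Their phases $u(S,R)u(R,T')$ are $1,\mathrm i,-1,-\mathrm i$ times a common factor. The $s$-th powers sum to zero when $4\nmid s$. ∎

The second lemma solves recurrences of this form. It is proved in Appendix A.

**Lemma 2.** *For $\nu\geq0$ and $f:\{0,\ldots,\nu\}\to\mathbb C$, let*

$$
(\mathcal Df)(k)=(2^k-1)\big(f(k-1)+(\alpha-\beta)f(k)\big)+\alpha\beta(2^\nu-2^k)f(k+1).
$$

*There are functions $e_{a,b}$, $a+b=\nu$, with the following properties.*

1. *$z^k=\sum_{a+b=\nu}g_{a,b}(z)e_{a,b}(k)$ for $0\leq k\leq\nu$. In particular, $e_{0,\nu}(k)$ is proportional to $\beta^{-k}$.*
2. *Let $N$ be a linear map from such functions to $d\times d$ matrices, with $N[\delta_0]=I$ and $\operatorname{tr}N[f]=d\,f(0)$. Suppose that a Hermitian matrix $A$ satisfies $AN[f]=N[\mathcal Df]$ for all $f$. Then the $N[e_{a,b}]$ are mutually orthogonal projectors with sum $I$ and traces $d\,w_{a,b}$.*

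*Proof of Proposition 1.* If $4\nmid s$, Lemma 1 shows that Lemma 2 applies to $N=M_s$, $A=A_s$ and $\nu=n$. All three claims follow with $E_r^s=M_s[e_{a,b}]$.

Let $4\mid s$ and $\omega=(-1)^{s/4}$, so that $u^s=\omega^k$ by (2). For $v\in\mathbb F_2^{2n}$, let $\mathcal L_v$ be the set of Lagrangians containing $v$. Define $J_v:\mathbb C^{\mathcal L_v}\to\mathbb C^X$ by

$$
(J_v\varphi)(S)=2^{-n/2}\langle S|W_v|S\rangle\,\varphi(L_S),
$$

read as zero if $v\notin L_S$. For each $L$, the functions $S\mapsto2^{-n/2}\langle S|W_v|S\rangle$, $v\in L$, are an orthonormal basis on the $2^n$ states with $L_S=L$. So the $J_v$ are isometries whose ranges decompose $\mathbb C^X$ orthogonally.

If $v\in L'$, then $W_v$ is diagonal in the basis $\{T:L_T=L'\}$. With $k$ the distance between $L_S$ and $L'$, we obtain

$$
\sum_{T\sim S,\ L_T=L'}\langle T|W_v|T\rangle=2^k\sum_{L_T=L'}|\langle S|T\rangle|^2\langle T|W_v|T\rangle=2^k\langle S|W_v|S\rangle.
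$$

Therefore $M_s[f]J_v=J_vN_v[f]$, where $N_v[f]$ has entry $(2\omega)^kf(k)$ at a pair of Lagrangians of distance $k$.

Passing to $v^\perp/\langle v\rangle$ identifies $\mathcal L_v$ with the Lagrangians of $\mathbb F_2^{2\nu}$ and preserves distances. Here $\nu=n$ for $v=0$ and $\nu=n-1$ otherwise. By Fact 1, the entries of $N_v[\delta_1]N_v[f]$ are

$$
(2\omega)^k\Big[(2^k-1)\big(f(k-1)+2\omega f(k)\big)+8(2^\nu-2^k)f(k+1)\Big].
$$

Since $\alpha-\beta=2\omega$ and $\alpha\beta=8$, Lemma 2 applies to every $N_v$. Set

$$
E_r^s=\begin{cases}J_0N_0[e_{a,b}]J_0^\dagger&\text{if }a+b=n,\\[2pt]\sum_{v\neq0}J_vN_v[e_{a,b}]J_v^\dagger&\text{if }a+b=n-1.\end{cases}
$$

This gives point 1. It also gives $\operatorname{tr}E_r^s=|X|\pi_r^s$, because $|\mathcal L_0|=2^{-n}|X|$.

In the first case, every entry is $E_r^s(S,T)=2^{-n}(2\omega)^ke_{a,b}(k)$ with $k=k(S,T)$. In the second case and for $S\sim T$, each of the $2^{n-k}-1$ nonzero vectors in $L_S\cap L_T$ contributes this same expression. This proves point 2. Finally, the lowest projector has entries proportional to $(2\omega/\beta)^k$, which proves point 3. ∎

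### 3.2 Adding a Copy is a Monotone Markov Step

**Definition 3 (Profile).** Let $(\xi_S)_{S\in X}$ be unit vectors with Gram matrix $\Psi(S,T)=\langle\xi_S|\xi_T\rangle$. Their *profile at twist $s$* is the probability distribution $r\mapsto\operatorname{tr}(E_r^s\Psi)/|X|$ on $R_s$.

No symmetry of the family is assumed.

**Proposition 2.** *For each $s\in\mathbb Z$, there is a row-stochastic matrix $Q_s$, indexed by $R_s\times R_{s+1}$, such that:*

1. *If $(\xi_S)$ has profile $\mu$ at twist $s$, then $(|S\rangle\otimes\xi_S)$ has profile $\mu Q_s$ at twist $s+1$.*
2. *If $h:R_{s+1}\to\mathbb R$ is non-increasing, then so is $Q_sh:R_s\to\mathbb R$.*

*Proof.* The matrix $\overline G$ vanishes on orthogonal pairs. By Proposition 1, $E_{r'}^{s+1}\circ\overline G$ is therefore $s$-radial, and we can define $Q_s$ by

$$
E_{r'}^{s+1}\circ\overline G=\sum_{r\in R_s}Q_s(r,r')E_r^s.
$$

The coefficients are nonnegative by the Schur product theorem. Each row sums to one because $I\circ\overline G=I$. For every matrix $\Psi$,

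$$
\operatorname{tr}\big(E_{r'}^{s+1}(\Psi\circ G)\big)=\operatorname{tr}\big((E_{r'}^{s+1}\circ\overline G)\Psi\big)=\sum_rQ_s(r,r')\operatorname{tr}(E_r^s\Psi).\tag{7}
$$

This proves point 1.

**The level changes by at most one.** Let $s_1$ be the odd one of $s,s+1$, and let $s_2$ be the other. Put $G'=G$ if $s_2>s_1$, and $G'=\overline G$ otherwise. For $x\in R_{s_1}$ and $y\in R_{s_2}$, set

$$
\tau_{x,y}=\operatorname{tr}\big(E_y^{s_2}(E_x^{s_1}\circ G')\big)\geq0.
$$

By (7) with $\Psi=E_r^s$, this is a positive multiple of the entry of $Q_s$ joining the two levels. Multiply the identity $K_{s_1}(z)\circ G'=K_{s_2}(z/\sqrt2)$ by $E_y^{s_2}$ and take the trace:

$$
\sum_{x'\in R_{s_1}}\tau_{x',y}\,g_{x'}^{s_1}(z)=\operatorname{tr}(E_y^{s_2})\,g_y^{s_2}(z/\sqrt2).\tag{8}
$$

Fix $x\in R_{s_1}$. As $s_1$ is odd, $x\in I_{s_1}$ and $\bar x\in I_{s_1+4}$. Hence $x+1\in I_{s_2}$ and $\bar x+1\in I_{s_2+4}$.

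Evaluate (8) at $z=2^{-x/2}$. By (5), every term on the left is nonnegative, and $g_x^{s_1}(z)>0$. The right side vanishes if $y>x+1$, so in that case $\tau_{x,y}=0$. Evaluating at $z=-2^{-\bar x/2}$ shows in the same way that $\tau_{x,y}=0$ if $\bar y>\bar x+1$, that is, if $y<x-1$. Thus $Q_s(r,r')>0$ implies $|r-r'|\leq1$.

**Paths do not cross.** Let $r_1<r_2$, and suppose that $Q_s(r_1,r_1')$ and $Q_s(r_2,r_2')$ are positive. If $r_2\geq r_1+2$, then $r_1'\leq r_2'$. If $r_2=r_1+1$, then $4\mid s$, so all elements of $R_{s+1}$ are odd. The difference $r_1'-r_2'$ is then even and at most one, and again $r_1'\leq r_2'$.

For non-increasing $h$, every value averaged in $(Q_sh)(r_1)$ is therefore at least every value averaged in $(Q_sh)(r_2)$. This proves point 2. ∎

## 4 Stabilizer State Cloning

In this section, $\alpha,\beta,g_r,\pi_r$ and $E_r$ refer to the twist $t$, and $z=2^{-t/2}$. The input family $(|S\rangle^{\otimes t})$ has profile

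$$
p_r=\pi_rg_r(z).
$$

By (5), $p_r>0$ exactly when $r\leq t$.

### 4.1 The Optimal Cloner

**Theorem 3 (Formal Statement of Theorem 1).** *For all $n,t,m\geq1$,*

$$
F_n^\star(t,t+m)=\left(\sum_{r\in R_t}\pi_r\sqrt{g_r\big(2^{-t/2}\big)\,g_r\big(2^{-t/2-j(m)}\big)}\right)^2.\tag{9}
$$

*An optimal cloner applies the isometry in (11) below and discards the environment.*

*Proof.* Put $z'=2^{-j(m)}z$, $q_r^\star=\pi_rg_r(z')$ and $\mathcal B=\sum_r\sqrt{p_rq_r^\star}$. We must show that $F_n^\star(t,t+m)=\mathcal B^2$.

**Constructing the cloner.** The matrix $\Phi_{-m}$ of Proposition 1 is positive semidefinite with unit diagonal. Let $(\xi_S^\star)$ be unit vectors with this Gram matrix. Their profile at twist $-m$ is concentrated on $\min R_{-m}$. Concretely, we may take:

| $m\bmod8$ | Environment state $\xi_S^\star$ |
|---|---|
| $0$ | none |
| $1,2,3$ | one, two or three copies of the complex conjugate of $S$, respectively |
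| $4$ | a vector depending only on $L_S$, with overlaps $(-1/2)^{k(S,T)}$ |
| $5,6,7$ | three, two or one copies of $S$, respectively |

For $S\sim T$, point 3 of Proposition 1 and (2) give

$$
\langle S|T\rangle^m\,\Phi_{-m}(S,T)=2^{-j(m)k(S,T)}.\tag{10}
$$

Here we used that $j(m)$ equals $(m+\sigma(-m))/2$ if $4\nmid m$, equals $m/2$ if $8\mid m$, and equals $m/2+1$ if $m\equiv4\pmod8$.

Let $C$ and $B_\star$ be the matrices with columns $|S\rangle^{\otimes t}$ and $|S\rangle^{\otimes(t+m)}\otimes\xi_S^\star$. By (10),

$$
\Gamma:=C^\dagger C=K_t(z),\qquad\Gamma':=B_\star^\dagger B_\star=K_t(z').
$$

These matrices commute, and by (5) the support of $\Gamma$ lies in that of $\Gamma'$. Define

$$
V_\star=B_\star\,\Gamma'^{-1/2}\,\Gamma^{-1/2}\,C^\dagger.\tag{11}
$$

Then $V_\star^\dagger V_\star=C\Gamma^{-1}C^\dagger$ is the projector onto the span of the inputs. Applying $V_\star$ and discarding the environment is thus a channel on that span, which we extend arbitrarily to the full input space. We have

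$$
B_\star^\dagger V_\star C=\Gamma'^{1/2}\Gamma^{1/2}=\sum_r\sqrt{g_r(z)g_r(z')}\,E_r,
$$

and every diagonal entry of this matrix equals $\mathcal B$. Discarding the environment cannot decrease fidelity, so the channel has fidelity at least $\mathcal B^2$ on every input.

**Reducing an arbitrary cloner to a profile.** Let $V$ be a Stinespring isometry of a cloner with worst-case fidelity $F$. Write

$$
\big(\langle S|^{\otimes(t+m)}\otimes I\big)V|S\rangle^{\otimes t}=f_S\,\xi_S,
$$

where $\xi_S$ is a unit vector and $f_S\geq0$. The fidelity on input $S$ is $f_S^2$.

Let $B$ have columns $|S\rangle^{\otimes(t+m)}\otimes\xi_S$, and let $q$ be the profile of these columns at twist $t$. Cauchy–Schwarz for the Hilbert–Schmidt norm gives

$$
\sqrt F\leq\frac{\operatorname{tr}(B^\dagger VC)}{|X|}=\frac1{|X|}\sum_r\operatorname{tr}\big((BE_r)^\dagger VCE_r\big)\leq\sum_r\frac{\|BE_r\|_2\|CE_r\|_2}{|X|}=\sum_r\sqrt{p_rq_r}.\tag{12}
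$$

**Optimizing over the environment.** Define

$$
h_r=\begin{cases}\sqrt{g_r(z)/g_r(z')}&\text{if }r\leq t,\\0&\text{if }r>t.\end{cases}\tag{13}
$$

For $r\leq t$, (4) gives

$$
h_r^2=\prod_{l\in I_t,\ l<r}\frac{1-2^{l/2}z}{1-2^{l/2}z'}\ \prod_{l\in I_{t+4},\ l<\bar r}\frac{1+2^{l/2}z}{1+2^{l/2}z'}.
$$

The factors in the first product lie in $(0,1)$, and those in the second exceed one. Raising $r$ can only add factors to the first product and remove factors from the second. So $h$ is non-increasing on $R_t$.

Let $\mu$ be the profile of $(\xi_S)$ at twist $-m$, and put $Q=Q_{-m}Q_{-m+1}\cdots Q_{t-1}$. By Proposition 2, $q=\mu Q$, and $Qh$ is non-increasing. Applying the proposition to $(\xi_S^\star)$ shows that $q^\star$ is the row of $Q$ indexed by $\min R_{-m}$. Therefore

$$
\sum_rq_rh_r=\sum_{x\in R_{-m}}\mu_x\,(Qh)(x)\leq(Qh)(\min R_{-m})=\sum_rq_r^\star h_r=\mathcal B.
$$

Together with (12) and Cauchy–Schwarz, this yields

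$$
F\leq\Big(\sum_{r\leq t}\frac{p_r}{h_r}\Big)\Big(\sum_rq_rh_r\Big)\leq\mathcal B^2.\qquad∎
$$

**Remark 1.** As $m\to\infty$, (9) tends to $(\operatorname{tr}\Gamma^{1/2}/|X|)^2$, the identification probability of [HL26]. This agrees with the general limit theorem for finite ensembles in [CY14]. When $8\mid m$, the optimal cloner needs no environment. A similar phenomenon occurs for qudit phase states when the dimension divides $m$ [BDM05, HLVG26].

### 4.2 Sharp Bounds for One Additional Copy

Define

$$
N_t=2^t+2^{t/2}\cos(\pi t/4)-1-\mathbf 1_{4\mid t},\qquad D=(2^n-1)2^{-t}.
$$

The first eight values of $N_t$ are $2,3,5,10,27,63,135,270$. For $t\geq9$, we have $|2^{-t}N_t-1|\leq2^{-t/2}+2^{1-t}<0.05$. Hence, for all $t$,

$$
\kappa:=2^{-t}N_t=(1-\beta z/2)(1+\alpha z/2)\in\big[\tfrac58,\tfrac{135}{128}\big].\tag{14}
$$

**Theorem 4 (Formal Statement of Theorem 2, Point 1).** *For all $n,t\geq1$, the quantities $F=F_n^\star(t,t+1)$ and $\epsilon=\epsilon_n^\star(t,t+1)$ satisfy*

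$$
\frac{N_t}{2^n+N_t-1}\leq F\leq\frac{N_t}{2^n+2^{t-1}},\qquad\frac D5\leq\frac{\epsilon}{1-\epsilon}\leq7D.
$$

*In particular, $\epsilon\geq1-\frac{135}{128}2^{t-n}$.*

For $t\leq3$, the two fidelity bounds coincide. They give Werner's values for $t=1,2$. For $t=3$ they give $5/(2^n+4)$, which exceeds Werner's $4/(2^n+3)$.

*Proof.* Let $\theta_r=g_r'(0)=\alpha(2^b-1)-\beta(2^a-1)$. This is the eigenvalue of $A_t=K_t'(0)$ on $E_r$. Let $\Delta=4(2^n-1)$ be the number of neighbours of a state. Using Lemma 1 at $k=0$ and $k=1$ to compute the diagonal entries of $A_tK_t(\zeta)$ and $A_t(A_tK_t(\zeta))$, we find

$$
\sum_r\pi_rg_r(\zeta)\theta_r=\Delta\zeta,\qquad
\sum_r\pi_rg_r(\zeta)\theta_r^2=\Delta\big(1+(\alpha-\beta)\zeta+(\Delta-4)\zeta^2\big).\tag{15}
$$

**Bounding the fidelity.** For a sector of level $r\leq t$, put $x=2^a\beta z$ and $y=2^b\alpha z$. By (3) and Theorem 3,

$$
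Z_r:=\kappa\,\frac{g_r(z)}{g_r(z/2)}=(1-x/2)(1+y/2),\qquad F=\kappa\big(\mathbb E_p[Z^{-1/2}]\big)^2.
$$

Since $\sigma(t)$ and $t$ have the same parity, $r\leq t$ implies $\sigma(t)+2a\leq t$, that is, $x\leq1$. The product $xy$ equals $2^{n+2-t}$ for ordinary sectors and $2^{n+3-t}$ for exceptional ones. If $r<t$, then either $x\leq1/2$ or the sector is exceptional. Consequently,

$$
Z_r\geq\tfrac12+2^{n-t}\quad(r\leq t),\qquad Z_r\geq\tfrac12+2^{n+1-t}\quad(r<t).\tag{16}
$$

The first inequality gives the upper bound on $F$. With (1) and (14), it also gives the last claim of the theorem.

For the lower bound, expand

$$
Z_r=\kappa+\tfrac12z\theta_r-\tfrac14z^2\alpha\beta(2^{a+b}-1).
$$

We claim that $\mathbb E_p[\alpha\beta(2^{a+b}-1)]=\Delta$. This is immediate if $4\nmid t$. If $4\mid t$, identity (18) in Appendix A shows that the exceptional sectors have total probability $2^{-n}$. The expectation is then

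$$
8\big[2^{-n}(2^n-1)+(1-2^{-n})(2^{n-1}-1)\big]=\Delta.
$$

Using (15), we obtain

$$
\mathbb E_p[Z]=\kappa+\Delta z^2/4=\kappa+D.\tag{17}
$$

Jensen's inequality now gives $F\geq\kappa/(\kappa+D)=N_t/(2^n+N_t-1)$.

**Lower bounding the error.** We compare the means and variances of $\theta$ under $p$ and under $q_r^\star=\pi_rg_r(z/2)$. A related statistic appears in the learning lower bound of [CCLW26]. By (15), the means are $m_1=\Delta z$ and $m_2=\Delta z/2$. Both variances have the form

$$
\Delta\big(1+(\alpha-\beta)\zeta-4\zeta^2\big)\leq5\Delta/4,
$$

where we used $|\alpha-\beta|\leq2$.

The next step is Fleming's inequality [Fle01], whose short proof we include. Consider the unit vectors $\phi_1=\sqrt p$ and $\phi_2=\sqrt{q^\star}$, which have inner product $\sqrt F$, and regard $\theta$ as a diagonal matrix. The vector $(\theta-m_i)\phi_i$ is orthogonal to $\phi_i$ and has norm at most $\sqrt{5\Delta/4}$. Thus

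$$
(m_1-m_2)\sqrt F=\langle\phi_1,(\theta-m_2)\phi_2\rangle-\langle(\theta-m_1)\phi_1,\phi_2\rangle\leq\sqrt{5\Delta}\,\sqrt{1-F}.
$$

By (1), it follows that

$$
\frac{\epsilon}{1-\epsilon}\geq\frac{1-F}{F}\geq\frac{\Delta z^2}{20}=\frac D5.
$$

**Upper bounding the error.** Suppose first that $D\geq1/4$. The lower bound on $F$ gives $\eta:=(1-F)/F\leq D/\kappa\leq8D/5$. By (1),

$$
\frac{\epsilon}{1-\epsilon}\leq\frac{\sqrt{1-F}}{1-\sqrt{1-F}}=\eta+\sqrt{\eta(1+\eta)}\leq2\eta+\tfrac12\leq7D.
$$

If $D\leq1/4$, perform the pretty good measurement, whose measurement vectors are the columns of $C\Gamma^{-1/2}$, and prepare $t+1$ copies of the outcome. On every input, the outcome is correct with probability

$$
P=\Big(\sum_r\pi_r\sqrt{g_r(z)}\Big)^2=\big(\mathbb E_p[g_r(z)^{-1/2}]\big)^2\geq\frac1{\mathbb E_p[g_r(z)]}.
$$

The denominator is the diagonal entry $\sum_T|\langle S|T\rangle|^{2t}$ of $\Gamma^2$, which is the row sum of $K_0(2^{-t})$. By Proposition 1, the all-ones vector lies in the sector $(0,n)$ of twist $0$. So this row sum equals

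$$
\prod_{i=0}^{n-1}(1+2^{i+2-t})\leq e^{4D}.
$$

Since $\epsilon\leq1-P$, we conclude that $\epsilon/(1-\epsilon)\leq e^{4D}-1\leq4(e-1)D\leq7D$. ∎

**Corollary 1 (Sample Complexity at Every Error).** *Let $0<\epsilon\leq1-2^{-n}$, and let $t^\star$ be the least $t\geq1$ with $\epsilon_n^\star(t,t+1)\leq\epsilon$. Then*

$$
-3<t^\star-\log_2\frac{(2^n-1)(1-\epsilon)}{\epsilon}<4.
$$

*Proof.* Put $Y=(2^n-1)(1-\epsilon)/\epsilon\geq1$. By Theorem 4, $2^t\geq Y/5$ is necessary and $2^t\geq7Y$ is sufficient. ∎

### 4.3 Sharp Bounds for Many Additional Copies

**Theorem 5 (Formal Statement of Theorem 2, Point 2).** *Let $1\leq t\leq n$ and $m\geq1$, and set*

$$
U=\prod_{i=1}^{j(m)}\frac{(1-2^{-i}\beta z)(1+2^{-i}\alpha z)}{(1-2^{-i})(1+2^{n+2-t-i})}.
$$

*Then*

$$
\big(1-\tfrac35\,2^{t-n}\big)^2\,U\leq F_n^\star(t,t+m)\leq U.
$$

*Moreover, both $F_n^\star(t,t+m)$ and $1-\epsilon_n^\star(t,t+m)$ are within absolute constant factors of $\prod_{i=1}^{j(m)}\min\{1,2^{t+i-n-2}\}$.*

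*Proof.* Since $t\leq n$, there is an ordinary sector of level $t$. It has $2^a\beta z=1$ and $2^b\alpha z=2^{n+2-t}$. Applying (3) at $2^{-i}z$ for $i=1,\ldots,j(m)$ shows that the function $h$ in (13) satisfies $h_t^{-2}=U$.

By Theorem 3, $F_n^\star=(\mathbb E_p[1/h])^2$. As $h$ is non-increasing and $p$ is supported on $r\leq t$, we get $p_t^2U\leq F_n^\star\leq U$. By (16) and (17),

$$
\kappa+2^{n-t}\geq\mathbb E_p[Z]\geq\tfrac12+2^{n-t}(2-p_t).
$$

Hence $1-p_t\leq(\kappa-\frac12)2^{t-n}\leq\frac35\,2^{t-n}$, which proves the first claim.

For the second claim, note that $\beta z\leq1$ and $\alpha z\leq2$. The product of the numerators in $U$ therefore lies between two positive absolute constants, as does $\prod_i(1-2^{-i})$. Replacing each factor $1+2^{n+2-t-i}$ by $\max\{1,2^{n+2-t-i}\}$ changes $U$ by a factor of at most $\prod_{l\in\mathbb Z}(1+2^{-|l|})<\infty$. Finally, (1) gives $F_n^\star/2\leq1-\epsilon_n^\star\leq F_n^\star$. ∎

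## A Deferred Proofs

**Lemma 3.** *For every $\nu\geq0$ and every $z$,*

$$
\sum_{a+b=\nu}w_{a,b}\,g_{a,b}(z)=1.\tag{18}
$$

*Proof.* We use induction on $\nu$, starting from $w_{0,0}=g_{0,0}=1$. The definition of $g_{a,b}$ gives

$$
(1+2^{a-b}c)\,g_{a,b}=g_{a+1,b}+2^{a-b}c\,g_{a,b+1}.
$$

So it suffices to check, for $a+b=\nu\geq1$, that

$$
w_{a,b}=\frac{w_{a-1,b}}{1+2^{a-b-1}c}+\frac{2^{a-b+1}c\,w_{a,b-1}}{1+2^{a-b+1}c},
$$

where terms with a negative index are zero. After division by $c^b2^{-b(b-1)/2}/\prod_{i=-b}^a(1+2^ic)$, this becomes

$$
\binom\nu a_{\!2}(1+2^{a-b}c)=\binom{\nu-1}{a-1}_{\!2}(1+2^ac)+\binom{\nu-1}a_{\!2}\,2^a(1+2^{-b}c).
$$

The constant terms and the coefficients of $c$ agree by the two Pascal rules

$$
\binom\nu a_{\!2}=\binom{\nu-1}{a-1}_{\!2}+2^a\binom{\nu-1}a_{\!2}=2^b\binom{\nu-1}{a-1}_{\!2}+\binom{\nu-1}a_{\!2}.\qquad∎
$$

*Proof of Lemma 2.* Fix $a+b=\nu$ and write $g(z)=g_{a,b}(z)=\sum_k\gamma_kz^k$. For $f(k)=z^k$ with $z\neq0$,

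$$
\begin{aligned}
\sum_k\gamma_k(\mathcal Df)(k)
&=(z^{-1}+\alpha-\beta)\big(g(2z)-g(z)\big)+\alpha\beta z\big(2^\nu g(z)-g(2z)\big)\\
&=z^{-1}\Big[(1-\beta z)(1+\alpha z)g(2z)-\big(1+(\alpha-\beta)z-2^\nu\alpha\beta z^2\big)g(z)\Big]\\
&=\theta_{a,b}\,g(z),
\end{aligned}
$$

where $\theta_{a,b}=\alpha(2^b-1)-\beta(2^a-1)$ and the last step uses (3). Such functions $f$ span all functions on $\{0,\ldots,\nu\}$. So the coefficient vector of $g_{a,b}$ is a left eigenvector of $\mathcal D$ with eigenvalue $\theta_{a,b}$.

These $\nu+1$ eigenvalues strictly decrease with $a$, so the left eigenvectors form a basis. Let $(e_{a,b})$ be the dual basis, which satisfies $\mathcal De_{a,b}=\theta_{a,b}e_{a,b}$. Expanding $k\mapsto z^k$ in this basis gives the identity in point 1. At $z=1/\beta$, only the term with $a=0$ survives, which gives the form of $e_{0,\nu}$.

At $z=0$, the same identity reads $\delta_0=\sum e_{a,b}$. Therefore

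$$
\sum_{a+b=\nu}N[e_{a,b}]=I,\qquad AN[e_{a,b}]=\theta_{a,b}N[e_{a,b}].
$$

The second equation places the range of $N[e_{a,b}]$ in the $\theta_{a,b}$-eigenspace of $A$. Multiplying the first equation on the left by the orthogonal projector onto this eigenspace shows that $N[e_{a,b}]$ equals that projector.

Finally, applying $\operatorname{tr}N[\cdot]$ to the identity in point 1 gives

$$
\sum_{a+b=\nu}g_{a,b}(z)\operatorname{tr}N[e_{a,b}]=d.
$$

The polynomials $g_{a,b}$ are linearly independent, so comparison with (18) gives $\operatorname{tr}N[e_{a,b}]=d\,w_{a,b}$. ∎
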